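# The Detectability Threshold for Block Markov Chains and Hidden Markov Models with Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a trajectory must be before the hidden classes of a block Markov chain, or of a hidden Markov model on $n$ symbols, can be estimated better than by chance. For two symmetric classes the answer is $c_*n$, with an explicit constant $c_*$. At or below this length every estimator fails. Above it, a polynomial-time algorithm comes arbitrarily close to the best possible accuracy. For any number of classes and possibly non-reversible dynamics, we give an explicit threshold above which recovery and testing take polynomial time, and below which low-degree tests fail.

## 1 Introduction

Block Markov chains (Sanders, Proutière and Yun, 2020) describe sequences over a large alphabet whose dynamics depend on a few hidden classes. They appear in language modeling as word classes (Brown et al., 1992) and in reinforcement learning as latent states (Jedra et al., 2023).

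The data are a single trajectory $X_1,\dots,X_T$ over $n$ symbols. The class of the current symbol determines the law of the next class, and the next symbol is uniform within that class. Allowing several hidden states to emit the same symbol gives a hidden Markov model with a large alphabet.

The basic inference problem is to recover the classes from the trajectory. Sanders et al. (2020) showed that a vanishing error rate requires $T/n\to\infty$, and gave an algorithm for that regime. The guarantees of van Vuren, Cronk and Sanders (2024) for estimating the number of classes also assume $T/n\to\infty$. Huang, Kakade, Kong and Valiant (2018) showed that low-rank models of consecutive symbols can be learned from $O(n)$ samples. They also showed that $\Omega(n)$ observations are needed to distinguish a two-state hidden Markov model from uniform noise. Learning therefore begins at $T\asymp n$. To our knowledge, neither the location of this transition nor the accuracy attainable beyond it was known.

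In this paper we settle both questions for two symmetric classes. If the hidden chain has second eigenvalue $\lambda$ and the emissions have bias $\theta$, the transition occurs at
$$
\frac Tn=c_*:=\frac{1-\lambda^2}{2\theta^4\lambda^2}.\tag{1}
$$
The block Markov chain is the case $\theta=1$. We also find the optimal accuracy at every value of $T/n$ and approach it in polynomial time. For general models we identify the threshold for efficient algorithms, with a lower bound in the low-degree framework. It is not determined by the eigenvalues of the transition matrix.

The analogous threshold for stochastic block models was predicted by Decelle et al. (2011) and established by Mossel, Neeman and Sly (2015, 2018) and Massoulié (2014). Liu, Mohanty and Raghavendra (2021) extended the algorithmic part to general models with independent constraints of bounded arity, using matrix-weighted walks. A trajectory differs from these models because its transitions are dependent, and the dependence changes the answer. Treating its $T$ transitions as independent edges would predict the larger threshold $1/(2\theta^4\lambda^2)$.

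We remove the dependence by a reduction that loses an arbitrarily small part of the constant. The resulting model is of the kind studied by Liu et al. We analyze it directly with self-avoiding walks and color coding, following Hopkins and Steurer (2017). To reach the optimal accuracy we refine a rough estimate by belief propagation, as in Mossel, Neeman and Sly (2016). The input to belief propagation comes from a held-out segment, through a version of the cross clustering step of Lei and Zhu (2014). The analysis on the limiting tree adapts the channel comparison method of Yu and Polyanskiy (2024).

## 2 Background

Let $Z_1,\dots,Z_T$ be a stationary Markov chain on $[K]$ with transition matrix $P$ and stationary law $\pi$. Independently, each symbol $v\in[n]$ receives a class $g_v\in[q]$, drawn i.i.d. from a positive probability vector $\alpha$. Let $w(a,z)\ge0$ be weights with $\sum_a\alpha_aw(a,z)=1$ for all $z$. Given $(g,Z)$, the observations are independent, with
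$$
\mathbb P(X_t=v\mid g,Z)=p_g(v\mid Z_t):=\frac{w(g_v,Z_t)}{W_{Z_t}},\qquad W_z=\sum_{u}w(g_u,z).
$$
On the exponentially unlikely event $W_z=0$, state $z$ emits uniformly. We take $T=\lfloor cn\rfloor$ and let $n\to\infty$, with $c,P,\alpha,w$ fixed and known. A block Markov chain has $q=K$ and $w(a,z)=\mathbf 1\{a=z\}/\alpha_z$.

In the *two-class model*, classes and hidden states are uniform on $\{\pm1\}$, and
$$
P(z,z')=\frac{1+\lambda zz'}2,\qquad w(a,z)=1+\theta az,\qquad 0<|\lambda|<1,\quad 0<\theta\le1.
$$

To see where (1) comes from, form a graph with a node for each symbol and each time. Join $t$ to $t+1$ and to $X_t$. Call $g_v$ and $Z_t$ the *spins* of the nodes.

The neighborhood $\mathcal N_{J,r}(u)$ of a symbol $u$ is built in generations, with $u$ in generation $0$. Take a symbol of generation less than $J$, and each time $t$ at which it occurs, other than the time through which it was reached. Add the times $t-r,\dots,t+r$, and put the symbols $X_s$ with $0<|s-t|<r$ in the next generation. The *boundary* consists of the times $t\pm r$ and the symbols of generation $J$.

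This neighborhood converges to a random tree $\mathcal T_{J,r}(c)$, in which each symbol of generation less than $J$ has an independent Poisson$(c)$ number of new occurrences. The root spin is uniform. Every other spin is its parent's spin times an independent sign. The sign has mean $\theta$ on a symbol–time edge and mean $\lambda$ on a time–time edge.

As $r\to\infty$, the squared correlations between the root and the first generation have expected sum $2c\theta^4\sum_{t\ge1}\lambda^{2t}=c/c_*$. This suggests that information travels far exactly when $c>c_*$. We measure that information by
$$
a(c)=\lim_{J\to\infty}\lim_{r\to\infty}\mathbb E\,\big|\mathbb E[\text{root spin}\mid \mathcal T_{J,r}(c),\ \text{boundary spins}]\big|.\tag{2}
$$

An algorithm does not know the boundary spins. A rough estimate cannot simply replace them, because its errors depend on the graph. Algorithm 1 uses held-out data to turn a rough estimate into labels whose errors are asymptotically independent.

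> **Algorithm 1: Cross labeling**
>
> **Input:** scores $\hat h\in[-1,1]^n$ with zero sum; a segment of the trajectory, cut into disjoint consecutive pairs $(U_i,V_i)$, $i\le n_2$; a constant $\delta>0$.
>
> 1. Let $\hat b=\max\big\{\delta,\ \big|\sum_i\hat h_{U_i}\hat h_{V_i}/(n_2\theta^2\lambda)\big|^{1/2}\big\}$.
> 2. Draw signs $Y_v$ independently. If $v=U_i$ for exactly one $i$, give $Y_v$ mean $\operatorname{sign}(\lambda)\,\hat h_{V_i}\,\delta/\hat b$. Otherwise give it mean zero. Output $Y$.

Our main procedure uses the initial estimator given as Algorithm 3 in Section 4.

> **Algorithm 2: Recovery of two classes**
>
> **Input:** the trajectory; constants $c_1\in(c_*,c)$, $\delta$, $J$, $r$.
>
> 1. Compute $\hat h$ by running Algorithm 3 on the first $\lfloor c_1n\rfloor$ observations.
> 2. Compute $Y$ by running Algorithm 1 on $\hat h$ and the remaining observations.
> 3. Put $\mu=(c-c_1)/2$ and $\delta_1=\mu e^{-\mu}\theta^2|\lambda|\delta$.
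> 4. For each $u$, form $\mathcal N_{J,r}(u)$ in the first segment. If it is a tree, compute the posterior mean of the root spin by belief propagation, treating the $Y_v$ as independent signs with means $\delta_1g_v$. Output its sign as $\hat g_u$. Use a fair coin for ties and for neighborhoods that are not trees.

## 3 Main results for two classes

**Terminology.** "With high probability" means with probability $1-o(1)$. An estimator is a possibly randomized function $\hat h\in[-1,1]^n$ of the trajectory. Its *overlap* is $\operatorname{ov}(\hat h)=|n^{-1}\sum_v\hat h_vg_v|$. A sign vector classifies a fraction $(1+\operatorname{ov})/2$ of the symbols correctly, up to exchanging the classes. A test between the model and the i.i.d. uniform law $\mathbb P_0$ is *consistent* if both error probabilities tend to zero. Running times count arithmetic operations.

**Theorem 1 (Sharp threshold).** Consider the two-class model.

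(a) If $c\le c_*$, every estimator has $\mathbb E\operatorname{ov}\to0$. If $c<c_*$, no test is consistent.

(b) If $c>c_*$, there are a polynomial-time estimator with $\liminf\mathbb E\operatorname{ov}>0$ and a consistent polynomial-time test.

For example, a block Markov chain with $\lambda=0.9$ has $c_*\approx0.117$. Recovery begins while almost $89\%$ of the symbols are still unseen.

**Theorem 2 (Optimal accuracy).** In the two-class model, every estimator has $\limsup\mathbb E\operatorname{ov}\le a(c)$, and $a(c)>0$ if and only if $c>c_*$. For $c>c_*$ and any $\varepsilon>0$, Algorithm 2 with suitable constants runs in polynomial time and satisfies
$$
\liminf\mathbb E\operatorname{ov}(\hat g)\ge a(c)-\varepsilon .
$$

The proofs are in Section 6.1. The passage from a rough estimate to an optimal one rests on the following lemma.

**Lemma 3 (Output of cross labeling).** In Algorithm 2, let $b=n^{-1}\sum_v\hat h_vg_v$, and let $\mathcal F$ be generated by $g$, $Z$, the first segment and $\hat h$. Fix $k$. On an $\mathcal F$-event of high probability, the following holds whenever $|b|\ge\delta$. Uniformly over distinct $v_1,\dots,v_k$, the law of $(\operatorname{sign}(b)Y_{v_i})_{i\le k}$ given $\mathcal F$ is within $o(1)$ in total variation of independent signs with means $\delta_1g_{v_i}$.

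The lemma holds for any zero-sum scores in $[-1,1]^n$ computed from the first segment, however their errors are arranged.

## 4 Extension to general hidden Markov models

We return to the general model and make two assumptions.

- **(A1)** $P$ is irreducible and aperiodic.
- **(A2)** $\sum_z\pi_zw(a,z)=1$ for every class $a$.

Assumption A2 says that all symbols are asymptotically equally frequent. If it fails, counting occurrences already beats chance for every $c>0$.

Let $d=q-1$. Choose $\phi:[q]\to\mathbb R^d$ with mean zero and identity covariance under $\alpha$. We can write $w(a,z)=1+\phi(a)^\top\psi(z)$, and A2 gives $\mathbb E\psi(Z_t)=0$. For $t\ne0$ put $\Gamma_t=\mathbb E[\psi(Z_0)\psi(Z_t)^\top]$, using the two-sided stationary chain. Then
$$
\mathbb E[w(a,Z_0)w(a',Z_t)]=1+\phi(a)^\top\Gamma_t\phi(a').\tag{3}
$$
These matrices decay exponentially and satisfy $\Gamma_{-t}=\Gamma_t^\top$. Hence $\sum_{t\ne0}\Gamma_t\otimes\Gamma_t$ is symmetric. The threshold is $1/\rho$, where $\rho$ is its operator norm:
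$$
\rho=\Big\|\sum_{t\ne0}\Gamma_t\otimes\Gamma_t\Big\|.
$$

In the two-class model, $\phi(a)=a$ and $\Gamma_t=\theta^2\lambda^{|t|}$, so $\rho=1/c_*$. A reversible block Markov chain has $\rho=2\lambda^2/(1-\lambda^2)$, where $\lambda$ is its nontrivial eigenvalue of largest modulus.

Without reversibility, eigenvalues do not suffice. Take a block Markov chain with three equally likely classes and $P(z,z')=(1+\tau\phi_1(z)\phi_2(z'))/3$ for small $\tau$. All its nontrivial eigenvalues vanish, yet $\rho=\tau^2$.

Suppose $c\rho>1$. Choose $c'\in(0,c)$ and an integer $L$ such that, with $\gamma=c'/L$,
$$
\kappa:=\gamma\,\Big\|\sum_{s\ne t\in[L]}\Gamma_{t-s}\otimes\Gamma_{t-s}\Big\|>1.
$$
This is possible because $\kappa\to c'\rho$ as $L\to\infty$. Put $\ell=\lceil2\log n/\log\kappa\rceil$ and $\nu=\gamma n^{1-L}$.

A *block* is an element of $[n]^L$. A *letter* is a pair $(s,t)$ of distinct positions in $[L]$. For a word $\omega=((s_1,t_1),\dots,(s_j,t_j))$, write $\Gamma_\omega=\Gamma_{t_1-s_1}\cdots\Gamma_{t_j-s_j}$.

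A *path* $p$ consists of blocks $x^1,\dots,x^\ell$ and a word of length $\ell$, such that $x^i_{t_i}=x^{i+1}_{s_{i+1}}$ for $i<\ell$ and no symbol is otherwise repeated. Its endpoints are $x^1_{s_1}$ and $x^\ell_{t_\ell}$. We write $\Gamma_p$ for the matrix of its word.

> **Algorithm 3: Path scores**
>
> **Input:** the trajectory; constants $c'$, $L$, $B$.
>
> 1. Cut the trajectory into consecutive blocks of length $L$. Keep each independently with probability $c'/c$. Let $A_x$ count the kept blocks equal to $x$, and let $\bar A_p=\prod_{x\in p}(A_x-\nu)$.
> 2. By color coding, approximate the $d\times d$ matrices
> $$M_{uv}=n\kappa^{-\ell}\sum_{p\text{ from }u\text{ to }v}\Gamma_p\bar A_p,\qquad u\neq v,$$
> and set $M_{uu}=0$. Let $M^{ij}$ be the $n\times n$ matrix of their $(i,j)$ entries.
> 3. Let $y=n^{-1/2}\sum_{i,j}M^{ij}\xi^{ij}$, with independent standard Gaussian vectors $\xi^{ij}$.
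> 4. Clip $y$ to $[-B,B]$, subtract the mean of its entries, and divide by $2B$. Output the result $\hat h$.

**Theorem 4 (Recovery above the threshold).** Assume A1, A2 and $c\rho>1$. For every $\eta>0$ there are $B,\delta>0$ such that Algorithm 3 runs in polynomial time and, for large $n$,
$$
\mathbb P\Big(\Big\|n^{-1}\sum_v\hat h_v\phi(g_v)\Big\|\ge\delta\Big)\ge1-\eta.
$$
There is also a consistent polynomial-time test.

Thus the average score differs by a constant between some two classes, and randomized rounding gives a partition correlated with the truth.

Say that $f(X)$ has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ observations. This is the coordinate degree studied by Kunisky (2024).

**Theorem 5 (Low-degree tests below the threshold).** Assume A1, A2 and $c\rho<1$. There are $C,\delta>0$ such that, for large $n$, every $f$ of degree at most $\delta n/\log n$ satisfies $|\mathbb Ef|\le C(\mathbb E_0f^2)^{1/2}$.

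Applied to $f-\mathbb E_0f$, this says that the mean of such a statistic moves by only a bounded number of null standard deviations. Both theorems are proved in Section 6.2.

## 5 Discussion

**Scope of the lower bounds.** Theorems 1 and 2 apply to all estimators. For general models, Theorem 5 concerns only low-degree tests. We do not claim that $1/\rho$ is then the information-theoretic threshold.

**Running time.** The exponent in the running time of Algorithm 3 grows as $c\rho\downarrow1$. A non-backtracking spectral method would probably be faster. By Lemma 3, any initial estimator with the guarantee of Theorem 4 can be used in Algorithm 2.

**Open problems.** We keep the parameters fixed and known. Formula (1) suggests that the hidden states can be estimated from $T=o(n)$ observations when $\lambda\to1$, but our proofs do not cover that limit. The optimal accuracy for three or more classes also remains open.

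## 6 Proof of main results

Throughout, $C$ denotes a constant that does not depend on $n$ and may change between lines. Section 6.2 does not use Section 6.1.

### 6.1 Proofs for two classes

**Proof of Theorem 1.** The claims about estimation follow from Theorem 2. The consistent test comes from Theorem 4. The impossibility of testing is proved at the end of Section 6.2. ∎

**Proof of Theorem 2.** Lemma 7 gives the upper bound, and Lemma 8(i) gives $a(c)=0$ for $c\le c_*$. For $c>c_*$, Theorem 4 gives an estimator with positive limiting expected overlap, so Lemma 7 forces $a(c)>0$.

Fix $c>c_*$ and $\varepsilon>0$. We choose the constants in the following order.

1. By Lemma 8(iii), take $c_1\in(c_*,c)$ with $a(c_1)\ge a(c)-\varepsilon/3$.
2. By Theorem 4, take $B,\delta$ so that $\mathcal E=\{|b|\ge\delta\}$ has probability at least $1-\varepsilon/3$.
3. By Lemma 8(ii), take $J,r$ with $a_{J,r}(c_1,\delta_1)\ge a(c_1)-\varepsilon/3$.

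The rule in Step 4 is odd in $Y$. Hence $\operatorname{sign}(b)\hat g_u$ has the law of that rule applied to $\operatorname{sign}(b)Y$. The neighborhood of $u$ is $\mathcal F$-measurable, and its size is bounded in probability. On $\mathcal E$, Lemma 3 therefore lets us replace these labels by independent signs with means $\delta_1g_v$.

With such labels, Lemma 6 shows that the expected product of the output and $g_u$ tends to $a_{J,r}(c_1,\delta_1)$. Restricting to $\mathcal E$ loses at most $\mathbb P(\mathcal E^c)$. Thus
$$
\mathbb E\operatorname{ov}(\hat g)\ge\frac1n\sum_u\mathbb E[\mathbf 1_{\mathcal E}\operatorname{sign}(b)\hat g_ug_u]\ge a(c)-\varepsilon-o(1).\qquad∎
$$

**Proof of Lemma 3.** With high probability, $W_\pm/n=1+o(1)$ and the empirical law of the held-out pairs of hidden states is $(1+\lambda zz')/4+o(1)$. Work on this event and condition on $\mathcal F$.

The held-out observations are then independent. Since $\hat h$ has zero sum,
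$$
\mathbb E[\hat h_{X_t}\mid\mathcal F]=\theta bZ_t+o(1).\tag{4}
$$
By Chebyshev's inequality, the average of $\hat h_{U_i}\hat h_{V_i}$ is $\theta^2\lambda b^2+o_P(1)$. We may therefore replace $\hat b$ by $|b|$.

For each $i\le k$ and each $(z,z')$, count the pairs with hidden states $(z,z')$ and first symbol $v_i$. Each pair contributes to one of these $4k$ counts with probability $O(1/n)$. By Poisson approximation, the counts are asymptotically independent Poisson variables with means
$$
\mu(1+\theta g_{v_i}z)(1+\lambda zz')/4 .
$$
So in the limit $v_i$ occurs exactly once as a first symbol with probability $\mu e^{-\mu}$. In that case the second hidden state has mean $\theta\lambda g_{v_i}$.

Given $\mathcal F$, the second symbols are independent of each other and of the first symbols. By (4), the $Y_{v_i}$ are asymptotically independent, with means $\mu e^{-\mu}\theta^2|\lambda|\delta\,\operatorname{sign}(b)g_{v_i}$. ∎

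**Lemma 6 (Local limit).** For fixed $J$ and $r$, the shape and spins of $\mathcal N_{J,r}(u)$ converge in total variation to those of $\mathcal T_{J,r}(c)$.

**Proof.** Condition on $(g,Z)$. With high probability, both classes have $n/2+o(n)$ symbols, and the empirical law of the hidden windows of length $2r+1$ is within $o(1)$ of its stationary law. Explore the neighborhood breadth first, and suppose that a bounded number of nodes have been revealed.

A symbol of spin $a$ occurs at each unrevealed time $t$ independently, with probability $(1+\theta aZ_t+o(1))/n$. Its new occurrences are thus asymptotically Poisson$(c)$ in number. Their hidden windows are asymptotically independent, with the stationary law tilted by $1+\theta aZ_t$. Under this law the center has mean $\theta a$. By reversibility, the two sides are independent Markov chains given the center.

The other times $s$ in these windows emit independent symbols, whose spins have means $\theta Z_s+o(1)$. The probability that a symbol repeats, that two windows meet, or that a window reaches an end of the trajectory is $O(1/n)$.

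Each step therefore matches the construction of the tree up to $o(1)$. The tree is almost surely finite, which completes the proof. ∎

**Lemma 7 (Upper bound).** Every estimator has $\limsup\mathbb E\operatorname{ov}(\hat h)\le a(c)$.

**Proof.** Fix $J,r$ and $\eta>0$. Let $\chi(x)$ be $x/\eta$ clipped to $[-1,1]$, so that $|x|\le x\chi(x)+\eta$. Put $H=n^{-1}\sum_v\hat h_vg_v$, and let $H_u$ omit the symbols of $\mathcal N_{J,r}(u)$ from this sum. By Lemma 6, $H-H_u=o_P(1)$.

Let $\mathcal F_u$ be generated by the trajectory, the estimator's randomness, and all spins except those at non-boundary nodes of $\mathcal N_{J,r}(u)$. The variable $\hat h_u\chi(H_u)$ is $\mathcal F_u$-measurable and bounded by one. Hence
$$
\mathbb E|H|\le\eta+\frac1n\sum_u\mathbb E\big|\mathbb E[g_u\mid\mathcal F_u]\big|+o(1).
$$

Let $T_\pm$ count the times with $Z_t=\pm1$. The posterior of $(g,Z)$ is proportional to
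$$
\prod_t(1+\lambda Z_tZ_{t+1})\prod_t(1+\theta g_{X_t}Z_t)\cdot W_+^{-T_+}W_-^{-T_-},\qquad W_\pm=n\pm\theta\sum_vg_v.
$$
With high probability, $W_\pm=n+o(n)$ and $T_\pm=T/2+o(n)$. Flipping one class then changes the logarithm of the last factor by $\pm2\theta(T_+/W_+-T_-/W_-)+o(1)=o(1)$. Flipping one hidden state changes it by $\pm\log(W_+/W_-)=o(1)$.

The last factor is therefore constant up to $1+o(1)$ over the unrevealed spins. The other factors give the posterior on the tree given its boundary. Apply Lemma 6, and let $r\to\infty$, $J\to\infty$ and $\eta\to0$. ∎

It remains to study the tree. Give each symbol of $\mathcal T_{J,r}(c)$ a label equal to its spin times an independent sign of mean $\delta_1>0$. Define
$$
a_{J,r}(c,\delta_1)=\mathbb E\big|\mathbb E[\text{root spin}\mid\text{tree, labels}]\big|.
$$

**Lemma 8 (Reconstruction on the tree).**

(i) The limit (2) exists, and $a(c)=0$ for $c\le c_*$.

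(ii) For every $\delta_1>0$, $\lim_{J,r\to\infty}a_{J,r}(c,\delta_1)\ge a(c)$.

(iii) If $a(c_1)>0$ for some $c_1<c$, then $a$ is left-continuous at $c$.

**Proof.** *Channels.* A symmetric observation of a uniform spin $\sigma$ is described by the law $Q$ of $m=|\mathbb E[\sigma\mid\text{observation}]|$. It is equivalent to observing $m$ together with $\sigma$ times a sign of mean $m$. Call $Q$ *nontrivial* if $\mathbb E_Qm>0$.

Write $Q\succeq Q'$ if the output of $Q'$ can be simulated from that of $Q$ without knowing $\sigma$. Blackwell's (1953) theorem for two hypotheses says that this is equivalent to dominance of the Bayes success probabilities under every prior. Here this reads
$$
Q\succeq Q'\iff\mathbb E_Q\max(m,t)\ge\mathbb E_{Q'}\max(m,t)\quad\text{for all }t\in[0,1].\tag{5}
$$
In particular, the order is preserved under weak limits. The expectations in (5) determine the law, so monotone sequences converge weakly.

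Let $Q^\beta$ be the law of $\beta m$. It corresponds to multiplying $\sigma$ by a sign of mean $\beta$ before observing it. Let $Q_1\star Q_2$ denote two conditionally independent observations. We use two facts from Evans et al. (2000):
$$
\mathbb E_{Q_1\star Q_2}m^2\le\mathbb E_{Q_1}m^2+\mathbb E_{Q_2}m^2,\qquad Q_1^\beta\star Q_2^\beta\succeq(Q_1\star Q_2)^\beta.\tag{6}
$$
To verify them, condition on the magnitudes $m_1\ge m_2$; the degenerate cases are immediate. The first left side equals $(m_1^2+m_2^2-2m_1^2m_2^2)/(1-m_1^2m_2^2)$, which is at most $m_1^2+m_2^2$.

For the second, both channels output signs with $\mathbb E[\sigma S_i]=\beta m_i$. The value of $\mathbb E[S_1S_2]$ is $\beta^2m_1m_2$ on the left and $m_1m_2$ on the right. Replacing $S_2$ by $S_1$ times a sign of mean $m_2/m_1$ preserves $\mathbb E[\sigma S_2]$ and raises $\mathbb E[S_1S_2]$ to $m_2/m_1\ge m_1m_2$. Doing so with a suitable probability matches all three moments, which determine the law.

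*The recursion.* Let $\mathcal B_{c,r}Q$ be the channel that reveals $\mathcal T_{1,r}(c)$, the spins at its boundary times, and independent $Q$-observations of its first-generation symbols. Let $\mathcal B_c=\mathcal B_{c,\infty}$ be the version with infinite paths and no boundary times. These operators are monotone in $Q$ and $c$.

They are also weakly continuous in $(c,r,Q)$, including at $r=\infty$. Indeed, on the scale $h=\operatorname{artanh}(\text{posterior mean})$, belief propagation adds the contributions $f_e(h)=\operatorname{artanh}(e\tanh h)$ of the children, with $e\in\{\lambda,\theta\}$. The map $f_\lambda$ is bounded and $|\lambda|$-Lipschitz, and $f_\theta$ is $1$-Lipschitz. If the root has $N$ occurrences, observations beyond lag $r$ therefore change its value by at most $CN|\lambda|^r$. For fixed $N$ and $r$, the posterior mean at the root is a continuous function of finitely many posterior means.

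Starting from the perfect observation, the iterates of $\mathcal B_c$ decrease to a fixed point $Q_c$, which is monotone in $c$. The channel in (2) is the $J$-th iterate of $\mathcal B_{c,r}$. By continuity, the limit (2) exists and $a(c)=\mathbb E_{Q_c}m$.

*Part (i).* Let $x=\mathbb E_{Q_c}m^2$. An edge multiplies $\mathbb Em^2$ by $\lambda^2$ or $\theta^2$. By (6), each occurrence of the root contributes at most $2\theta^4\sum_{t\ge1}\lambda^{2t}x=x/c_*$. If $x>0$, then since $N$ is unbounded,
$$
x\le\mathbb E\min(1,Nx/c_*)<cx/c_*.
$$
This is impossible for $c\le c_*$.

*A comparison principle.* We claim that
$$
Q\text{ nontrivial and }Q\succeq\mathcal B_cQ\quad\Longrightarrow\quad Q\succeq Q_c.\tag{7}
$$
Let $\beta\in[0,1]$ be maximal with $Q\succeq Q_c^\beta$, and suppose $\beta<1$. Write $\mathcal B^{(j)}$ for $\mathcal B_c$ conditioned on $N=j$, and $p_j=\mathbb P(N=j)$.

Scaling by $\beta$ commutes with passage along an edge. Applying (6) from the leaves to the root for finite $r$, and then letting $r\to\infty$, gives
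$$
\mathcal B^{(j)}Q\succeq\mathcal B^{(j)}(Q_c^\beta)\succeq(\mathcal B^{(j)}Q_c)^\beta.
$$
The channel $\mathcal B^{(j)}Q$ consists of $j$ independent copies of a nontrivial channel. So for some $k$, the mean of $m$ under $\mathcal B^{(k)}Q$ is at least $(1+\beta)/2$.

Take $\beta'\in(\beta,1]$ and $t\le\beta'$. Treating the term $j=k$ separately and using $Q_c=\mathcal B_cQ_c$, we get
$$
\begin{aligned}
\mathbb E_Q\max(m,t)&\ge\sum_{j\ne k}p_j\,\mathbb E_{\mathcal B^{(j)}Q_c}\max(\beta m,t)+p_k\frac{1+\beta}2\\
&\ge\mathbb E_{Q_c}\max(\beta'm,t)-(\beta'-\beta)+p_k\Big(\frac{1+\beta}2-\beta'\Big).
\end{aligned}
$$
For $\beta'$ close to $\beta$, the last two terms have a positive sum. For $t>\beta'$ we have $\mathbb E_{Q_c}\max(\beta'm,t)=t\le\mathbb E_Q\max(m,t)$. By (5), $Q\succeq Q_c^{\beta'}$. This contradicts maximality and proves (7).

*Part (ii).* Let $Q$ be the channel that reveals the infinite tree and all its labels. By martingale convergence, the limit in (ii) equals $\mathbb E_Qm$. The root's own label makes $Q$ nontrivial, and discarding that label leaves $\mathcal B_cQ$. Now apply (7).

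*Part (iii).* As $c_1\uparrow c$, the channels $Q_{c_1}$ increase to a nontrivial limit $Q\preceq Q_c$. By continuity, $Q=\mathcal B_cQ$. By (7), $Q=Q_c$. ∎

### 6.2 Proofs for general models

Put $F(a_1,\dots,a_L)=\mathbb E\prod_{t\le L}w(a_t,Z_t)$, and write $g_x$ for the classes of the symbols in a block $x$. In the *Poisson model* $\mathbb P_{\rm Poi}$, the classes are i.i.d. as before. Given $g$, the counts $A_x$ are independent Poisson variables with means $\nu F(g_x)$.

**Proof of Theorem 4.** By Lemma 9, it suffices to prove the claims in the Poisson model, with a smaller $\eta$.

*Computation.* We use color coding (Alon, Yuster and Zwick, 1995). A path has $k=(L-1)\ell+1=O(\log n)$ symbols. Color the symbols independently with $k$ colors. A given path receives distinct colors with probability $k!/k^k\ge\exp(-k)$. The sum over such paths is computed by dynamic programming over the endpoints and the set of colors used, in time $2^kn^{O(L)}$.

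Multiply by $k^k/k!$ and average over $R$ colorings. Each path then has a multiplier of mean one and variance at most $\exp(k)/R$. Since $\mathbb E|\bar A_p|\le(C\nu)^\ell$, the expected Frobenius error in each $M_{uv}$ is at most $C^\ell(\exp(k)/R)^{1/2}$. A polynomial $R$ makes this at most $n^{-3}$, which is negligible below.

*Recovery.* Write $\boldsymbol\phi_i=(\phi_i(g_v))_{v\le n}$, so that $\|\boldsymbol\phi_i\|^2\le Cn$. By Lemma 10, with high probability some $(i,j)$ satisfies $\boldsymbol\phi_i^\top M^{ij}\boldsymbol\phi_j\ge n^2/(2d^2)$. Given $g$ and $M$, the variable $n^{-1}\boldsymbol\phi_i^\top y$ is then a centered Gaussian with variance at least
$$
n^{-3}\|(M^{ij})^\top\boldsymbol\phi_i\|^2\ge1/C.
$$
Also, $n^{-1}\|y\|^2$ has conditional mean $n^{-2}\sum_{u,v}\|M_{uv}\|_F^2$, which is bounded in probability by Lemma 10.

Hence there are $\delta',C'>0$ such that $|n^{-1}\boldsymbol\phi_i^\top y|\ge\delta'$ and $n^{-1}\|y\|^2\le C'$ with probability at least $1-\eta/2$. Clipping changes the first quantity by at most $CC'/B$, which is below $\delta'/3$ for large $B$. Centering changes it by $o_P(1)$. We may take $\delta=\delta'/(4B)$.

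*Testing.* Reject $\mathbb P_0$ when $\sum_{u,v}\|M_{uv}\|_F^2>n^{3/2}$. Under the model, Lemma 10 and the Cauchy–Schwarz inequality make this sum at least $n^2/C$ with high probability.

Under $\mathbb P_0$, apply Lemma 9 with $w\equiv1$. In the resulting Poisson model, distinct paths with the same ordered endpoints are orthogonal, and $\mathbb E\bar A_p^2=\nu^\ell$. By (8) below, the sum has mean at most $dn^3\kappa^{-\ell}\le dn$. Markov's inequality completes the proof. ∎

The next lemma removes the dependence between blocks. Once their order is forgotten, that dependence affects only finitely many counts.

**Lemma 9 (Reduction to independent blocks).** For every $\eta>0$ there is $C_\eta$ such that, for large $n$, every event $E$ determined by $(g,A)$ and independent randomness satisfies
$$
\mathbb P(E)\le\eta+C_\eta\,\mathbb P_{\rm Poi}(E).
$$

**Proof.** Consider the hidden patterns $z\in[K]^L$ with stationary probability $\pi(z)>0$. Let $N_z$ count the blocks with pattern $z$, and let $N_z'$ count those that are kept. Given $(g,Z)$, the $N_z'$ are independent $\operatorname{Bin}(N_z,c'/c)$ variables. The array $A$ is then obtained by drawing $N_z'$ independent blocks from $\prod_tp_g(\cdot\mid z_t)$ for each $z$.

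The Poisson model has the same description, except that given $g$, the $N_z'$ are independent Poisson variables with means $\gamma n\pi(z)\prod_t(W_{z_t}/n)$.

By A1, $\operatorname{Var}N_z=O(n)$. Hence, for a large constant $B_\eta$, with probability at least $1-\eta$ all the quantities
$$
|W_j-n|,\qquad|N_z-T\pi(z)/L|,\qquad|N_z'-\gamma n\pi(z)|
$$
are at most $B_\eta\sqrt n$. For such values, Stirling's formula bounds each binomial point probability above by $C/\sqrt n$. It bounds the corresponding Poisson probability below by $1/(C_\eta\sqrt n)$. There are finitely many patterns, so the ratio of the joint probabilities is bounded. Summing over the counts and averaging over $(g,Z)$ proves the claim. ∎

**Lemma 10 (Moments of the path sums).** In the Poisson model, $\mathbb E\sum_{u,v}\|M_{uv}\|_F^2\le Cn^2$. With high probability,
$$
S:=\sum_{u,v}\phi(g_u)^\top M_{uv}\phi(g_v)\ge n^2/2.
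$$

**Proof.** The operator $\Phi(Y)=\gamma\sum_{s\ne t}\Gamma_{t-s}Y\Gamma_{t-s}^\top$ is self-adjoint and has norm $\kappa$. Its $j$-th power is represented by $\gamma^j\sum_{|\omega|=j}\Gamma_\omega\otimes\Gamma_\omega$. The triangle inequality gives the first bound in
$$
\kappa^j\le\gamma^j\sum_{|\omega|=j}\|\Gamma_\omega\|_F^2=\langle I,\Phi^j(I)\rangle\le d\kappa^j.\tag{8}
$$

*First moment.* Consider $j$ consecutive blocks of a path, leading from $u$ to $v$ with word $\omega$. Given $g$, each $A_x-\nu$ has mean $\nu(F(g_x)-1)$. In each block, average over the classes at positions outside its letter, and use (3). Then average over the linking symbols, using $\mathbb E\phi\phi^\top=I$. This gives
$$
\mathbb E\Big[\prod_x(A_x-\nu)\,\Big|\,g_u,g_v\Big]=\nu^j\phi(g_u)^\top\Gamma_\omega\phi(g_v).\tag{9}
$$
A path therefore contributes $n\kappa^{-\ell}\nu^\ell\|\Gamma_p\|_F^2\ge0$ to $\mathbb ES$. Each word has $(1-o(1))n^{(L-1)\ell+1}$ paths. By (8), $\mathbb ES\ge(1-o(1))n^2$.

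*Intersecting paths.* For paths $p,p'$ with a common symbol, put
$$
\Delta(p,p')=\|\Gamma_p\|_F\|\Gamma_{p'}\|_F\,\max\big|\mathbb E[\bar A_p\bar A_{p'}\mid\text{classes of the endpoints}]\big|,
$$
where the maximum is over those classes.

Their intersection consists of the common symbols and common blocks. Each connected component is a single symbol or a run of common blocks. Such a run is consecutive in both paths, because only adjacent blocks of a path meet. If there are $k\ge1$ components and $e$ common blocks, there are $(L-1)e+k$ common symbols.

Classify the blocks of either path as follows.

- A block is *private* if it contains no symbol of the other path.
- It is *inner* if it is common and has two neighbors that are both common.
- Otherwise it is *special*.

Each component accounts for at most four special blocks in each path. A private block cannot be adjacent to an inner one. Removing the special blocks therefore leaves $O(k)$ runs, each wholly private or wholly inner. The letter of an inner block is determined by its intersections with its neighbors. So an inner run has the same matrix $\Gamma_\omega$ in both paths, up to transposition.

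The *scheme* of $(p,p')$ records the location and orientation of each component in both paths, and the letters of the special blocks. There are at most $(C\ell)^{Ck}$ schemes with $k$ components. The scheme and the words of the runs determine the pair up to renaming its symbols. We claim that, for each scheme,
$$
\sum_{(p,p')\text{ with this scheme}}\Delta(p,p')\le C^kn^{2-k}\kappa^{2\ell-e}.\tag{10}
$$

To prove this, condition on the classes of the endpoints and of all symbols in special blocks. Every remaining symbol belongs to exactly one run, so the expectation factorizes.

- A special block contributes at most $C\nu$ in absolute value, whether or not it is common.
- A private run of length $j$ contributes at most $C\nu^j\|\Gamma_\omega\|_F$, by (9).
- An inner run of length $j$ contributes at most $C\nu^j$.

For the last bound, note that $\mathbb E[(A_x-\nu)^2\mid g]\le\nu(F(g_x)+C/n)$. By A2, averaging $F$ over all but one argument gives one. Removing blocks one at a time shows that the product over the run has mean at most $\nu^j(1+C/n)^j$. It is nonnegative, so conditioning on its two end classes costs at most $(\min_a\alpha_a)^{-2}$.

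Now bound $\|\Gamma_p\|_F\|\Gamma_{p'}\|_F$ by submultiplicativity. Every run then carries a factor $\|\Gamma_\omega\|_F^2$ in total. The union of the paths has $2\ell-e$ blocks and $(L-1)(2\ell-e)+2-k$ symbols. Thus $\nu^{2\ell-e}$ times the number of ways to name the symbols is at most $\gamma^{2\ell-e}n^{2-k}$. Summing over the word of each run with (8), and using $\kappa>1$, proves (10).

*Second moments.* Paths with disjoint symbols make independent contributions to $S$, and all contributions have nonnegative means. Hence
$$
\operatorname{Var}S\le Cn^2\kappa^{-2\ell}\sum_{p,p'\text{ intersecting}}\Delta(p,p')\le\sum_{k\ge1}(C\ell)^{Ck}n^{4-k}=o(n^4).
$$
Chebyshev's inequality proves the claim about $S$.

In $\mathbb E\sum_{u,v}\|M_{uv}\|_F^2$, both paths have the same ordered endpoints. By (10), each scheme contributes at most $C^kn^{4-k}\kappa^{-e}$.

- If $u$ and $v$ lie in one component, then $e=\ell$ and $k=1$. Since $\kappa^\ell\ge n^2$, these schemes contribute $o(n^2)$.
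- If $k=2$, one component contains $u$ and the other contains $v$. They form a common prefix and a common suffix, each possibly a single symbol. There are at most $C(e+1)$ such schemes for each $e$. They contribute at most $Cn^2\sum_{e\ge0}(e+1)\kappa^{-e}=O(n^2)$.
- The schemes with $k\ge3$ contribute at most $\sum_{k\ge3}(C\ell)^{Ck}n^{4-k}=o(n^2)$. ∎

We finish with the lower bounds for testing.

**Proof of Theorem 5.** The likelihood ratio with respect to $\mathbb P_0$ is $\mathbb E_{g,Z}\prod_t np_g(X_t\mid Z_t)$. Let $(g',Z')$ be an independent copy of $(g,Z)$, and put
$$
R_t=n\sum_vp_g(v\mid Z_t)p_{g'}(v\mid Z_t')-1,\qquad G(\zeta)=\mathbb E_{Z,Z'}\prod_{t\le T}(1+\zeta R_t)=\sum_jG_j\zeta^j.
$$
For fixed $(g,Z)$, the variables $np_g(X_t\mid Z_t)-1$ are independent and centered under $\mathbb P_0$. Expanding the product shows that the projection of the likelihood ratio onto degree at most $D$ has squared norm $\mathbb E_{g,g'}\sum_{j\le D}G_j$. It suffices to bound this quantity.

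Let $x$ be the vector formed by the entries of
$$
\bar\phi=\frac1n\sum_v\phi(g_v),\qquad\bar\phi'=\frac1n\sum_v\phi(g_v'),\qquad H=\frac1n\sum_v\phi(g_v)\phi(g_v')^\top.
$$
It is an average of $n$ bounded i.i.d. vectors with mean zero and identity covariance. For small $\|x\|$, direct substitution gives
$$
R_t=\frac{\psi(Z_t)^\top(H-\bar\phi\bar\phi'^\top)\psi(Z_t')}{(1+\bar\phi^\top\psi(Z_t))(1+\bar\phi'^\top\psi(Z_t'))}.\tag{11}
$$
Since $\mathbb E\psi(Z_t)=0$, the mean of $R_t$ over $(Z,Z')$ is $O(\|x\|^3)$. By exponential mixing,
$$
\sum_{t\ge1}\operatorname{Cov}(R_0,R_t)=\frac12\sum_{t\ne0}\langle H,\Gamma_tH\Gamma_t^\top\rangle+O(\|x\|^3).
$$
The leading term has absolute value at most $\rho\|x\|^2/2$.

Choose $r_0>1$ with $c\rho r_0^2<1$, and let $|\zeta|=r_0$. The transfer matrix for $G(\zeta)$ is $(P\otimes P)\operatorname{diag}(1+\zeta R)$. By A1, the eigenvalue one of $P\otimes P$ is simple and strictly dominant. Second-order perturbation of this eigenvalue gives
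$$
\Lambda=1+\zeta\,\mathbb ER_0+\zeta^2\sum_{t\ge1}\operatorname{Cov}(R_0,R_t)+O(\|x\|^3),
$$
with $|G(\zeta)|\le C|\Lambda|^T$ uniformly for small $x$. Cauchy's estimate now yields $\eta,x_0>0$ such that
$$
\sum_j|G_j|\le C\exp\big((1-\eta)n\|x\|^2/2\big)\qquad\text{when }\|x\|\le x_0.
$$

Bernstein's inequality on a fixed fine net of directions gives, after decreasing $x_0$,
$$
\mathbb P(\|x\|\ge s)\le C\exp\big(-(1-\eta/2)ns^2/2\big)\qquad\text{for }s\le x_0.
$$
Integrating this tail bound shows that
$$
\mathbb E\Big[\sum_j|G_j|\,;\ \|x\|\le x_0\Big]\le C.\tag{12}
$$
The complementary event has probability at most $C\exp(-n/C)$. We always have $|R_t|\le n$. For $D\le\delta n/\log n$ and large $n$, this gives $\sum_{j\le D}|G_j|\le(D+1)(Tn)^D\le\exp(3\delta n)$. Taking $\delta$ small completes the proof. ∎

**Proof of the testing claim in Theorem 1(a).** Condition the two-class model on $|\bar\phi|\le n^{-1/3}$, which has high probability. The second moment of the conditioned likelihood ratio is
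$$
(1+o(1))\,\mathbb E\big[G(1)\,;\ |\bar\phi|,|\bar\phi'|\le n^{-1/3}\big].
$$
The part with $\|x\|\le x_0$ is bounded by (12). On the rest, $|H|\ge x_0/2$ for large $n$. By (11),
$$
0\le1+R_t\le(1+o(1))(1+yZ_tZ_t')
$$
for some $y$ depending only on $(g,g')$ and $n$, with $|y|\le\theta^2|H|$.

The process $Z_tZ_t'$ is a symmetric two-state chain with eigenvalue $\lambda^2$. Therefore
$$
\mathbb E\prod_t(1+yZ_tZ_t')=\sum_jy^{2j}\sum_{t_1<\dots<t_{2j}}\prod_{i\le j}\lambda^{2(t_{2i}-t_{2i-1})}\le\exp\Big(\frac{Ty^2\lambda^2}{1-\lambda^2}\Big)\le\exp\Big(\frac{c}{c_*}\frac{nH^2}2\Big).
$$
The variable $H$ is an average of $n$ fair signs, so each of its $n+1$ possible values $s$ has probability at most $\exp(-ns^2/2)$. Since $c<c_*$, the part with $|H|\ge x_0/2$ tends to zero.

The second moment is thus bounded. By the Cauchy–Schwarz inequality, any event with vanishing probability under $\mathbb P_0$ also has vanishing probability under the model. No test is consistent. ∎
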